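\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cA{{\mathcal A}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\renewcommand\Re{{\mathbb R}}
\newcommand{\dist}{{\sf dist}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{frontmatter}

\title{On the Optimal Error Bound Exponent for Rank-Constrained Affine Matrix Sets with a Given Number of Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a nonempty set of real matrices defined by $l$ linear equations and a rank bound $r$. On compact sets, the distance to it is at most a constant times a power $\tau$ of the squared residual. The known explicit value of $\tau$ is exponentially small in the number of matrix entries. This paper studies the best exponent $\tau^*(l,r)$ that is valid for all matrix sizes and all data. For $l\ge 3r$, an explicit family of examples and a matching error bound show that $\log(1/\tau^*)$ equals $(l/r)^2\log(1+r^2/l)$ up to absolute constant factors. A threshold occurs near $l=2r$: the exponent exceeds a positive absolute constant when $l\le 2r-C_0$, where $C_0$ is absolute, and it tends to zero as $l-2r\to\infty$. For $l\le r$ it equals $1/4$. In contrast, the {\L}ojasiewicz gradient inequality for the same residual has no size-independent exponent, even for two equations.
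\end{abstract}

\end{frontmatter}

\section{Introduction}

Given a linear map $\cA:\Re^{m\times n}\to\Re^l$, a vector $b\in\Re^l$ and an integer $r\ge1$, let
\begin{equation}\label{eq:S}
\cS=\{X\in\Re^{m\times n}\mid \cA(X)=b,\ \rank(X)\le r\}.
\end{equation}
Matrix completion, matrix sensing and low-order realization all ask for a point of such a set \cite{RFP}. An algorithm can evaluate the residual
\[
f(X):=\sum_{i>r}\sigma_i^2(X)+\frac12\|\cA(X)-b\|^2,
\]
and an error bound \cite{Pang} converts this value into an estimate of the distance to $\cS$. For $\cS\ne\emptyset$ and a compact set $\cK$, the bound has the form
\begin{equation}\label{eq:EB}
c\cdot\dist(X,\cS)\le f(X)^\tau\quad\text{for all }X\in\cK .
\end{equation}

Chen, Sun and Zhang \cite{CSZ} proved \eqref{eq:EB} with $1/\tau=4\cdot9^{n(m+n-r)-1}$ for $m\ge n$.\footnote{The sum defining $f$ is printed in \cite{CSZ} with lower limit $n-r+1$. The variational formula used in their proofs gives the lower limit $r+1$ adopted here.} Following Dinh and Pham \cite{DP}, they first derive a gradient inequality for $f$ from the one for polynomials \cite{DK}. Yu, Li and Pong \cite{YLP} had obtained a gradient exponent of similar size for rank-constrained least squares. The authors of \cite{CSZ} regard their exponent as loose and propose to look for conditions under which it improves.

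Their exponent takes no account of the number $l$ of equations. After the substitution $X=UV^\top$, the set \eqref{eq:S} is described by $l$ quadratic equations. Over $\mathbb C$, such a system has an error bound with $\log(1/\tau)$ at most proportional to $l$ \cite{JKS}, but this does not control the distance to real solutions. The general real bounds of Koll\'ar \cite{Kollar} and of Basu and Mohammad-Nezhad \cite{BMN} deteriorate exponentially with the number of variables, and \cite[Section 7]{BMN} asks whether the dependence is polynomial for a fixed number of quadratic equations. None of these bounds shows how a larger rank compensates for more equations.

We determine this trade-off. For $l,r\ge1$, let $\tau^*(l,r)$ be the supremum of the exponents $\tau$ such that, for all $m,n$, all $\cA,b$ with $\cS\neq\emptyset$, and all compact $\cK$, inequality \eqref{eq:EB} holds with some $c>0$. The constant $c$ may depend on all of these data. Our main result, Theorem~\ref{thm:main}, states that
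\begin{equation}\label{eq:main}
\log\frac1{\tau^*(l,r)}=\Theta\left(\frac{l^2}{r^2}\log\Big(1+\frac{r^2}{l}\Big)\right)\quad\text{for all }l\ge3r,
\end{equation}
with absolute implied constants. Thus $\tau^*=r^{-\Theta(\kappa^2)}$ when $l=\kappa r$ with $\kappa\ge3$ fixed and $r$ large, and the behavior $2^{-\Theta(l)}$ begins only when $l$ is of order $r^2$. The theorem also locates the point where the exponent starts to degenerate. There are absolute constants $\tau_0,C_0>0$ such that
\[
\tau^*\ge\tau_0\ \text{ if } l\le2r-C_0,\qquad \tau^*\le\frac1{2(l-2r+1)}\ \text{ if } l>2r,
\]
and $\tau^*=1/4$ if $l\le r$. These bounds cannot be reached through the gradient inequality: Proposition~\ref{prop:KL} shows that its exponent degenerates with the matrix size already for $l=2$.

For the error bound, we separate the equations supported on about $l/r$ rows and columns from the rest. The former are nonlinear in only about $(l/r)^2$ quantities, and the latter can be corrected without disturbing them. Several ingredients are borrowed. The separation is in the spirit of Ananyan and Hochster \cite{AH}. It uses the dimension count behind geometric rank \cite{KMZ} and a tangent space argument as in \cite{CM}. Counting perturbed critical points on the faces of a cube follows \cite{Kollar}. Proposition~\ref{prop:few} is a uniform relative of the second-order open mapping theorems in \cite[Chapter 20]{AS}. The examples embed the classical chain $x_{i+1}=x_i^M$ \cite[Example 1]{Kollar} in a matrix product, using the index pattern of Strassen's degeneration of matrix multiplication \cite{Strassen}.

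\section{Notation and Preliminaries}

Matrices carry the trace inner product and the Frobenius norm, and singular values $\sigma_i$ are listed in non-increasing order. We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$, and $e_i$ is a standard basis vector. The constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on the problem data and on the bounded set under consideration. They never depend on the point of that set or on the small parameters $t,\delta,\epsilon$. The constants in $\Theta(\cdot)$ are absolute.

We use standard facts on semi-algebraic dimension, curve selection and Puiseux expansions \cite{BCR}, together with the next two results.

\begin{lemma}[Multihomogeneous B\'ezout theorem \cite{MS}]\label{lem:bezout}
Consider a square system of complex polynomial equations whose unknowns form three groups of sizes $\nu_0,\nu_1,\nu_2$. If the $i$-th equation has degree at most $d_{ij}$ in group $j$, then the number of isolated solutions is at most the coefficient of $\zeta_0^{\nu_0}\zeta_1^{\nu_1}\zeta_2^{\nu_2}$ in $\prod_i(d_{i0}\zeta_0+d_{i1}\zeta_1+d_{i2}\zeta_2)$.
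\end{lemma}

\begin{lemma}[Colorful Carath\'eodory theorem \cite{Barany}]\label{lem:color}
If a point lies in the convex hull of each of the sets $T_1,\dots,T_{d+1}\subset\Re^d$, then it is a convex combination of some points $t_1\in T_1,\dots,t_{d+1}\in T_{d+1}$.
\end{lemma}

We work with factors $x=(U,V)\in\Re^{m\times r}\times\Re^{n\times r}$, whose columns are denoted by $u_c,v_c$. For a linear space $\Lambda\subset\Re^{m\times n}$ with orthogonal projection $\pi$, put $\Phi(x)=\pi(UV^\top)$. For an integer $N\ge1$, we call $\Lambda$
\begin{itemize}
\item \emph{$(r,N)$-regular} if, for each $b$ in the image of $\Phi$, we have $\dist(x,\Phi^{-1}(b))\lesssim\|\Phi(x)-b\|^{1/N}$ on every bounded set;
\item \emph{$(r,N)$-open} if, uniformly for $x$ in any bounded set and for all sufficiently small $e\in\Lambda$, there is $x'$ with $\Phi(x')=\Phi(x)+e$ and $\|x'-x\|\lesssim\|e\|^{1/N}$.
\end{itemize}
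Regularity only needs to be checked for small residuals, so openness implies regularity. Both properties persist when $N$ increases, and openness persists when $r$ increases.

\begin{lemma}\label{lem:factor}
If every matrix space of dimension at most $l$ is $(r,N)$-regular, then $\tau^*(l,r)\ge1/(2N)$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the range of the adjoint $\cA^*$, and fix $\bar X\in\cS$. For $X\in\cK$, the truncated singular value decomposition gives bounded factors with $\|X-UV^\top\|\le f(X)^{1/2}$. Hence $\|\Phi(U,V)-\pi(\bar X)\|\lesssim f(X)^{1/2}$. By regularity, a change of size $O(f(X)^{1/(2N)})$ in the factors puts their product in $\cS$.
\end{proof}

Let $E\subset\Re^m$ and $F\subset\Re^n$ be subspaces of the same dimension $p$. In orthonormal coordinates where they are spanned by the first $p$ basis vectors, write
\[
X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix},\qquad U=\begin{pmatrix}U_1\\U_2\end{pmatrix},\qquad V=\begin{pmatrix}V_1\\V_2\end{pmatrix},
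\]
with $X_{11}\in\Re^{p\times p}$ and $U_1,V_1\in\Re^{p\times r}$. Define
\[
\Lambda_{E,F}=\{A\in\Lambda\mid A_{22}=0\},\qquad \Lambda^{E,F}=\{A_{22}\mid A\in\Lambda\}.
\]
We call $\Lambda$ a \emph{$p$-cross} if $\Lambda=\Lambda_{E,F}$ for some such $E,F$.

\section{Deriving the Error Bound}

We begin with an estimate for the minimum of a system on a cube. It is efficient when most of the equations are affine in most of the variables. Put
\[
R(i,j):=2\cdot4^i\,(i+j+1)\binom{i+j}{i}.
\]

\begin{lemma}\label{lem:cube}
Let $G=(G',G'')$ be a real polynomial map in $t\in\Re$ and $w=(y,z)\in\Re^\nu$, of degree at most $H$ in $t$ and at most $2$ in $w$. Suppose that $G'$ is affine in $z$, that $y$ and $G''$ together have at most $\nu_1$ components, and that $z$ and $G'$ together have at most $\nu_2$ components. If
\[
\mu(t):=\min_{w\in[-1,1]^\nu}\|G(t,w)\|^2
\]
is positive for all small $t>0$, then $\mu(t)\gtrsim t^{HR(\nu_1,\nu_2)}$ as $t\downarrow0$.
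\end{lemma}
\begin{proof}
Let $\phi=G^\top G$. For $\xi\in\Re^\nu$, let $w_\xi(t)$ minimize $\phi(t,w)-\langle\xi,w\rangle$ on the cube. Then $\phi(t,w_\xi(t))\to\mu(t)$ as $\xi\to0$. The minimizer lies in the relative interior of some face. If $I$ indexes the free coordinates of that face, then $\nabla_I\phi=\xi_I$ at the minimizer.

Fix a face. For generic $\xi$, the complex solutions $(t,w_I)$ of $\nabla_I\phi=\xi_I$ form a set $\Gamma$ of dimension at most one, by the theorem on fiber dimensions. Take the Zariski closure of the image of $\Gamma$ under $(t,\phi)$ in the $(t,s)$-plane, and add a line $s=\text{const}$ through each isolated point. The result is the zero set of a square-free polynomial $P_\xi(t,s)\neq0$. By B\'ezout's theorem, its total degree is bounded independently of $\xi$.

The degree of $P_\xi$ in $t$ is at most the number of points of $\Gamma$ with $\phi=s_0$, for generic $s_0$. This number is finite, and it counts the solutions of
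\[
\eta'=G',\qquad \eta''=G'',\qquad 2(\partial_IG)^\top\eta=\xi_I,\qquad \eta^\top\eta=s_0,
\]
where $\eta=(\eta',\eta'')$. Group the unknowns as $t$, $(y_I,\eta'')$ and $(z_I,\eta')$, of sizes $1$, $i\le\nu_1$ and $j\le\nu_2$. The equations $\eta'=G'$ and those with a derivative in $z$ are $j$ equations of multidegree at most $(H,2,1)$. The other $i+1$ have multidegree at most $(H,2,2)$. Lemma~\ref{lem:bezout} therefore bounds $\deg_tP_\xi$ by the coefficient of $\zeta_0\zeta_1^i\zeta_2^j$ in $2^{i+1}(H\zeta_0+2\zeta_1+\zeta_2)^{i+j+1}$. This coefficient is $HR(i,j)\le HR(\nu_1,\nu_2)$.

Normalize the coefficient vectors of the $P_\xi$, and let $\xi\to0$ along a generic sequence on which they converge for every face. We obtain finitely many nonzero polynomials $P$ with $\deg_tP\le HR(\nu_1,\nu_2)$, and for each $t$ one of them vanishes at $(t,\mu(t))$. For small $t>0$ we have $\mu(t)>0$, so we may divide each $P$ by a power of $s$ and assume $P(\cdot,0)\not\equiv0$. Then
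\[
t^{HR(\nu_1,\nu_2)}\lesssim|P(t,0)|=|P(t,0)-P(t,\mu(t))|\lesssim\mu(t).\qedhere
\]
\end{proof}

To apply the lemma, we surround an arc of approximate solutions by cubes that depend polynomially on $t$.

\begin{proposition}\label{prop:alg}
Let $\dim\Lambda\le l$.
\begin{itemize}
\item[\rm(i)] $\Lambda$ is $(r,N)$-regular with $N=R(l,2l)$.
\item[\rm(ii)] If $\Lambda$ is a $p$-cross, it is $(r,N)$-regular with $N=R(3p^2,p^2+2pr+2l)$.
\end{itemize}
\end{proposition}
\begin{proof}
Suppose that regularity fails for $Z=\Phi^{-1}(b)\ne\emptyset$ on some ball. Consider the pairs $(x,s)$ with $x\notin Z$ in that ball and $\|\Phi(x)-b\|\le s\,\dist(x,Z)^N$. They form a semi-algebraic set whose closure meets $s=0$. Curve selection and a Puiseux reparametrization give an analytic arc $x(t)$ and an integer $d\ge1$ with
\[
\dist(x(t),Z)\gtrsim t^d,\qquad \|\Phi(x(t))-b\|=o(t^{dN}).
\]
Let $\hat x(t)=(\hat U,\hat V)$ be the Taylor polynomial of $x(t)$ of degree $d$. For a small fixed $\gamma>0$ and all small $t>0$, the cube
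\[
Q_t=\{\hat x(t)+\gamma t^dw\mid w\in[-1,1]^{(m+n)r}\}
\]
contains $x(t)$ and misses $Z$. On $Q_t$, the map $\Phi-b$ has degree at most $2d$ in $t$ and at most $2$ in $w$. We will use the following fact: every nonempty fiber of an affine map from a cube to $\Lambda$ contains a point with all but at most $l$ coordinates at their bounds. Indeed, any vertex of the fiber has this property.

(i) Apply the fact to $U$ with $V$ fixed, and then to $V$ with $U$ fixed. The value $\Phi(x(t))$ is thus attained on a face of $Q_t$ with at most $l$ free coordinates $y$ in $U$ and at most $l$ free coordinates $z$ in $V$. The same face occurs along a sequence $t\downarrow0$. On that face, apply Lemma~\ref{lem:cube} to $G=G'=\Phi-b$. It gives $\|\Phi(x(t))-b\|^2\gtrsim t^{2dN}$ along the sequence, a contradiction.

(ii) Write $x(t)=(U,V)$. Among the columns of $U_1$, choose a basis of its column space with maximal volume, indexed by $J$. Then $|J|\le p$, and Cramer's rule gives $U_1=(U_1)_JT$ with $|T_{ij}|\le1$. Replace $V_2-\hat V_2$ by the matrix that equals $(V_2-\hat V_2)T^\top$ in the columns $J$ and is zero elsewhere. This preserves $U_1V_2^\top$, and the new difference is still $O(t^{d+1})$. In the same way, confine $U_2-\hat U_2$ to a set $J'$ of at most $p$ columns while preserving $U_2V_1^\top$. The new point lies in $Q_t$ and has the same value of $\Phi$.

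Write $w_{U_1},w_{U_2},w_{V_1},w_{V_2}$ for the blocks of $w$. Keep $w_{V_2}$ zero outside the columns $J$, and $w_{U_2}$ zero outside the columns $J'$. Since $\Lambda$ is a cross, $\Phi$ is jointly affine in $(U_2,V_2)$. We may therefore put all but at most $l$ of the remaining entries of $w_{U_2},w_{V_2}$ at $\pm1$. Along a sequence $t\downarrow0$, the sets $J,J'$ and the fixed entries are the same.

Let $y$ consist of the columns $J$ of $w_{U_1}$ and the columns $J'$ of $w_{V_1}$. Let $z$ consist of the other free entries and a new matrix $\Omega\in[-1,1]^{p\times p}$. They have at most $2p^2$ and $2pr+l+p^2$ entries, respectively. Put $G''=r\Omega-w_{U_1}w_{V_1}^\top$, and let $G'$ be $\Phi-b$ with the product $w_{U_1}w_{V_1}^\top$ replaced by $r\Omega$. The other quadratic terms come from $w_{U_1}w_{V_2}^\top$ and $w_{U_2}w_{V_1}^\top$, and each has a factor in $y$. Hence $G'$ is affine in $z$.

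The map $G$ has no zero on the cube, because $Q_t\cap Z=\emptyset$. Along the sequence, its minimal norm is at most $\|\Phi(x(t))-b\|$. Lemma~\ref{lem:cube} gives the same contradiction as in (i).
\end{proof}

We turn to equations that can be corrected directly. The first tool is a form of pivoting.

\begin{lemma}\label{lem:pivot}
Let $d_\iota$ and $g_{c\iota}$ be vectors in $\Lambda$, where $c\in[s]$ and $\iota$ ranges over a finite set. Suppose that every subspace of dimension less than $s$ is at distance at least $\gamma>0$ from some $d_\iota$. For each $\delta>0$ there are indices $\iota_c$ and numbers $\beta_c\in\{0,2\delta/\gamma\}$ such that the map $G:\Re^s\to\Lambda$ with columns $g_{c\iota_c}+\beta_cd_{\iota_c}$ satisfies $\sigma_s(G)\ge\delta/C$. If $s=\dim\Lambda$, then also $\|G^{-1}g_{c\iota}\|\le C$ for all $\iota$ and all $c$ with $\beta_c\neq0$. Here $C$ depends only on $s$ and an upper bound for $\max\|d_\iota\|/\gamma$.
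\end{lemma}
\begin{proof}
We select the columns one at a time. At step $k$, let $\cR_k$ be the span of those already selected. Let $\rho_k$ be the maximum of $\dist(g_{c\iota},\cR_k)$ over all $\iota$ and all unused $c$. If $\rho_k\ge\delta$, select a maximizer and put $\beta_c=0$. Otherwise take any unused $c$, choose $\iota_c$ with $\dist(d_{\iota_c},\cR_k)\ge\gamma$, and put $\beta_c=2\delta/\gamma$. In both cases the new column has distance $a_k\ge\max\{\rho_k,\delta\}$ from $\cR_k$.

List the columns in the order of selection, and let $Q=(q_1,\dots,q_s)$ be their Gram--Schmidt orthonormalization. A column selected after step $k$ has $q_k$-component at most $\rho_k+2\delta\max\|d_\iota\|/\gamma$ in absolute value. Thus $G=Q\diag(a_k)T$, where $T$ is unit upper triangular with bounded entries. Then $T^{-1}$ is bounded, which proves the first assertion.

Suppose that $c$ is used at step $j$ with $\beta_c\ne0$. Then $|\langle q_k,g_{c\iota}\rangle|$ is at most $\rho_k$ for $k\le j$, and at most $\rho_j<\delta$ for $k>j$. It is therefore at most $a_k$ for all $k$, which proves the second assertion.
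\end{proof}

\begin{proposition}\label{prop:few}
If $\dim\Lambda\le r$, then $\Lambda$ is $(r,2)$-open.
\end{proposition}
\begin{proof}
Let $s=\dim\Lambda$ and $\delta=\|e\|^{1/2}>0$. Apply Lemma~\ref{lem:pivot} to
\[
d_{(i,j,1)}=d_{(i,j,2)}=\pi(e_ie_j^\top),\quad g_{c,(i,j,1)}=\pi(e_iv_c^\top),\quad g_{c,(i,j,2)}=\pi(u_ce_j^\top).
\]
The $d_\iota$ span $\Lambda$, so a suitable $\gamma$ exists. If $\iota_c=(i,j,1)$, replace $(u_c,v_c)$ by $(u_c+\alpha_ce_i,v_c+\beta_ce_j)$. If $\iota_c=(i,j,2)$, replace it by $(u_c+\beta_ce_i,v_c+\alpha_ce_j)$. Then $\Phi$ changes by exactly $G\alpha+\sum_c\beta_cg_{c\iota'_c}$, where $\iota_c'$ is $\iota_c$ with its last entry switched. This change equals $e$ for
\[
\alpha=G^{-1}e-\sum_c\beta_cG^{-1}g_{c\iota_c'}=O(\delta).\qedhere
\]
\end{proof}

Many more equations can be corrected if few of their combinations have low rank. For an integer $\theta\ge1$, call $\Lambda$ \emph{$\theta$-spread} if
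\[
\dim\{A\in\Lambda\mid\rank A=j\}\le\theta j\quad\text{for all }j\ge1 .
\]

\begin{proposition}\label{prop:spread}
If $\Lambda$ is $\theta$-spread and $\dim\Lambda\le k\theta$ for an integer $k\ge1$, then $\Lambda$ is $(7\theta,2(k+1)^k)$-open.
\end{proposition}
\begin{proof}
Let $h=\dim\Lambda$. By Proposition~\ref{prop:few} we may assume $h>\theta$. For factors with $3\theta$ columns, define $L_V(Y)=\pi(YV^\top)$ and $L^U(Y)=\pi(UY^\top)$.

\emph{Step 1.} Let $\theta<c\le h$ and $c'=\max\{c-\theta,\theta\}$. Let $K\subset\Re^{n\times3\theta}$ be a subspace of codimension at most $c$. We claim that, for bounded $V$ and $0<\epsilon\le1$, some $W\in K$ with $\|W\|\le\epsilon$ satisfies
\begin{equation}\label{eq:gain}
\sigma_{h-c'}(L_{V+W})\gtrsim\epsilon^k,
\end{equation}
with a constant independent of $K$.

The cokernel of $L_W$ is $\{A\in\Lambda\mid AW=0\}$. Suppose it has dimension at least $q\ge1$ for all $W\in K$. Then the set of pairs $(A,W)$ with $0\ne A\in\Lambda$ and $AW=0$ has dimension at least $3\theta n-c+q$. Sorting the pairs by $j=\rank A$ bounds the same dimension by
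\[
\max_{j\ge1}\{\theta j+3\theta(n-j)\}=3\theta n-2\theta .
\]
Hence $q\le c-2\theta$. So some $W_0\in K$ has $\rank L_{W_0}\ge\rho:=h-(c-2\theta)_+$.

By compactness of the Grassmannians, we can choose $\|W_0\|\le1$ so that a minor of $L_{W_0}$ of order $\rho$ has absolute value $\gtrsim1$. This number is the leading coefficient of the same minor of $L_V+sL_{W_0}$, which is a polynomial of degree $\rho$ in $s$. For some $s\in[0,\epsilon]$, that polynomial has absolute value $\gtrsim\epsilon^\rho\ge\epsilon^{k\theta}$. The minor is at most $\sigma_1\cdots\sigma_\rho\lesssim\sigma_{\rho-\theta}^\theta$ in absolute value, and $\rho-\theta=h-c'$. This proves \eqref{eq:gain}. The same claim holds for $L^U$, by transposition.

\emph{Step 2.} Split the $7\theta$ columns into blocks $(U',V')$ and $(U'',V'')$ of $3\theta$ columns each, and a third block of $\theta$ columns. Let $\delta$ be small. Say that the factors are in state $(c,\beta)$ if $L_{V'}$ or $L^{U''}$ has $h-c$ singular values $\gtrsim\delta^\beta$, and let $\cR\subset\Lambda$ be spanned by the corresponding left singular vectors. We can then add any $e'\in\cR$ to $\Phi$ by changing $U'$ or $V''$, respectively, by $O(\|e'\|\delta^{-\beta})$. The initial factors are in state $(h,0)$.

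Suppose that $c>\theta$ and the map in question is $L^{U''}$. Apply Step 1 to $V'$ with $K=\{W\mid\pi(U'W^\top)\in\cR\}$ and $\epsilon=\delta^{\beta+1}$. Replace $V'$ by $V'+W$, and restore the value of $\Phi$ by a change of size $O(\delta)$ in $V''$. The new state is $(c',k(\beta+1))$, with the map $L_{V'}$. If the map in question is $L_{V'}$, perturb $U''$ and compensate with $U'$ instead. After at most $k$ steps, we reach a state $(\theta,\beta)$ with $\beta+1\le M:=(k+1)^k$. The factors have moved by $O(\delta)$ and $\Phi$ is unchanged.

\emph{Step 3.} Given $e$, take $\delta=\|e\|^{1/(2M)}$. The space $\Lambda\cap\cR^\perp$ has dimension $\theta$. Apply Proposition~\ref{prop:few} to it and to the third block. Its constant is uniform in $\cR$, since $\gamma=(mn)^{-1/2}$ works in its proof for every matrix space. A change of size $O(\delta^M)$ thus produces the component of $e$ orthogonal to $\cR$. The remaining error lies in $\cR$ and has size $O(\delta^M)$. A change of size $O(\delta^{M-\beta})=O(\delta)$ removes it.
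\end{proof}

The two kinds of equations can be solved one after the other.

\begin{lemma}\label{lem:split}
Let $\dim E=\dim F=p$ and $2p<r$. If $\Lambda_{E,F}$ is $(r,N_0)$-regular and $\Lambda^{E,F}$ is $(r-2p,N_1)$-open, then $\Lambda$ is $(r,N_0N_1)$-regular.
\end{lemma}
\begin{proof}
Start from bounded factors with a small residual $\epsilon$. A change of size $O(\epsilon^{1/N_0})$ solves the equations in $\Lambda_{E,F}$ and leaves a residual $O(\epsilon^{1/N_0})$ in the others. Multiply $U$ and $V$ on the right by the same orthogonal matrix, so that $U_1$ and $V_1$ vanish in the last $r-2p$ columns. Changing $U_2,V_2$ in these columns affects only the $(2,2)$ block of $UV^\top$, so the equations in $\Lambda_{E,F}$ remain satisfied. The map $A\mapsto A_{22}$ identifies a complement of $\Lambda_{E,F}$ in $\Lambda$ with $\Lambda^{E,F}$. By openness, such a change of size $O(\epsilon^{1/(N_0N_1)})$ solves the remaining equations.
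\end{proof}

\begin{proposition}\label{prop:reduce}
Let $r\ge14$, $1\le l\le r^2/112$, $\dim\Lambda\le l$ and $k=\lceil28l/r\rceil$. There is a $p$-cross $\Lambda_0\subset\Lambda$ with $p\le28l/r$ such that, if $\Lambda_0$ is $(r,N)$-regular, then $\Lambda$ is $(r,2(k+1)^kN)$-regular.
\end{proposition}
\begin{proof}
Let $\theta=\lfloor r/14\rfloor\ge r/28$, and start with $E=F=0$. If $\Lambda^{E,F}$ is not $\theta$-spread, then for some $j\ge1$ its matrices of rank $j$ contain a smooth manifold of dimension greater than $\theta j$. Take a point $A$ of this manifold. Every tangent vector $A'$ at $A$ lies in $\Lambda^{E,F}$ and is tangent to the manifold of all rank-$j$ matrices. Hence $u^\top A'v=0$ whenever $A^\top u=0$ and $Av=0$. Add the column space of $A$ to $E$ and its row space to $F$. This raises $p$ by $j$ and lowers $\dim\Lambda^{E,F}$ by more than $\theta j$.

The process ends with $p\le l/\theta\le28l/r\le r/4$ and with $\Lambda^{E,F}$ being $\theta$-spread. Since $r-2p\ge7\theta$, Proposition~\ref{prop:spread} and Lemma~\ref{lem:split} give the assertion for $\Lambda_0=\Lambda_{E,F}$.
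\end{proof}

We can now prove the error bound in \eqref{eq:main}. Write
\[
\Psi(l,r):=(l/r)^2\log(1+r^2/l).
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that $\tau^*(l,r)\ge\exp(-C\Psi(l,r))$ whenever $l\ge3r$.
\end{theorem}
\begin{proof}
Here $C$ denotes various absolute constants. The identity $(i+j+1)\binom{i+j}i=(i+1)\binom{i+j+1}{i+1}$ gives $\log R(i,j)\le Ci\log(2+j/i)$ for $i\ge1$.

If $l>r^2/112$, then $\Psi\ge l\log(113)/112$, because $\log(1+x)/x$ is decreasing. Proposition~\ref{prop:alg}(i) gives regularity with $\log N\le Cl\le C\Psi$.

If $l\le r^2/112$, let $k=\lceil28l/r\rceil$. Propositions~\ref{prop:reduce} and \ref{prop:alg}(ii) give regularity with
\[
N=2(k+1)^k\,R(3k^2,k^2+2kr+2l).
\]
Since $k=\Theta(l/r)$ and $k^2+2kr+2l=\Theta(l)$, we get $\log N\le Ck^2\log(2+r^2/l)\le C\Psi$. In both cases Lemma~\ref{lem:factor} finishes the proof.
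\end{proof}

\section{Deriving the Error Bound below $2r$ Equations}

For $l\le2r$, Proposition~\ref{prop:reduce} loses only a constant factor. We now remove the dependence on $r$ from the bound for crosses. We use the following observation twice.

\begin{lemma}\label{lem:full}
Let $(U,V)$ be bounded, with $\sigma_p(U_1),\sigma_p(V_1)\ge\eta$ for some $\eta\in(0,1]$. Any changes of size at most $\epsilon\le\eta^2/2$ in the blocks $X_{11},X_{12},X_{21}$ of $X=UV^\top$ can be produced by changing the factors by $O(\epsilon/\eta^2)$.
\end{lemma}
\begin{proof}
Adjust $X_{11}$ by changing $U_1$ by at most $\epsilon/\eta$. Then $\sigma_p(U_1)\ge\eta/2$, and $X_{12}$ is within $O(\epsilon/\eta)$ of its target. Adjust $X_{12}$ with $V_2$, and $X_{21}$ with $U_2$.
\end{proof}

\begin{lemma}\label{lem:one}
Every $1$-cross is $(r,5)$-regular.
\end{lemma}
\begin{proof}
Let $\cL$ be the affine space of triples $(X_{11},X_{12},X_{21})$ that satisfy the equations. Let $\epsilon$ be a small residual and put $\eta=\epsilon^{2/5}$. If $\|U_1\|,\|V_1\|\ge\eta$, use Lemma~\ref{lem:full}. Otherwise we may assume $\|V_1\|<\eta$, and we set $V_1=0$. The new triple $(0,X_{12},0)$ is within $O(\eta)$ of $\cL$.

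Two affine subspaces either are a positive distance apart or satisfy a linear error bound for their intersection. So, for small $\epsilon$, there is $(0,Y,0)\in\cL$ with $\|Y-X_{12}\|\lesssim\eta$. If $\|U_1\|\ge\sqrt\eta$, we reach it by changing $V_2$ by $O(\sqrt\eta)$. If $\|U_1\|<\sqrt\eta$, we set $U_1=0$. The zero triple is then within $O(\sqrt\eta)$ of $\cL$, so it belongs to $\cL$ when $\epsilon$ is small. In every case the factors move by $O(\epsilon^{1/5})$.
\end{proof}

\begin{proposition}\label{prop:two}
Let $p\ge1$ and $C_p=2p\,(1+p+(p^2+1)^2)$. Every $p$-cross $\Lambda$ with $\dim\Lambda<2(r-C_p)$ is $(r,12p+1)$-regular.
\end{proposition}
\begin{proof}
Let $\Lambda=\Lambda_{E,F}$ and $s=r-C_p$. Suppose first that $\dim\Lambda^{\Re\xi,\Re\zeta}\le r-2$ for some unit vectors $\xi\in E$ and $\zeta\in F$. Then $\Lambda$ is $(r,10)$-regular by Lemma~\ref{lem:one}, Proposition~\ref{prop:few} and Lemma~\ref{lem:split}. We may therefore assume
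\begin{equation}\label{eq:nopair}
\dim\Lambda^{\Re\xi,\Re\zeta}\ge r-1\quad\text{for all unit vectors }\xi\in E,\ \zeta\in F.
\end{equation}
We prove openness by moving within a fiber of $\Phi$ until Lemma~\ref{lem:full} applies.

Fix bounded factors $(U,V)$ and a small $\delta$. The \emph{support} of an increment $(\Delta U,\Delta V)$ is the span of its rows in $\Re^r$. Call the increment a \emph{move} if its support has dimension at most $2p$, is orthogonal to the rows of $U_1$ and $V_1$, and
\begin{equation}\label{eq:move}
\pi\begin{pmatrix}0&\Delta U_1(V_2+\Delta V_2)^\top\\(U_2+\Delta U_2)\Delta V_1^\top&0\end{pmatrix}=0 .
\end{equation}
A move changes $\Phi$ only through its \emph{gain} $\Delta U_1\Delta V_1^\top$, which is added to $X_{11}$. If moves have mutually orthogonal supports, then their effects on $UV^\top$ add, and applying them can only increase $U_1U_1^\top$ and $V_1V_1^\top$. Multiplying $\Delta U_1$ and $\Delta V_1$ by $\sqrt\alpha$, with $\alpha\in[0,1]$, gives a move with $\alpha$ times the gain. In Steps 1 and 2, $H\subset\Re^r$ is any subspace of dimension $s$ orthogonal to the rows of $U_1$ and $V_1$.

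\emph{Step 1. For all unit vectors $\xi\in E$ and $\zeta\in F$, there are a unit vector $a\in H$ and a move of size $O(\delta)$ supported in $H$ with $\Delta U_1^\top\xi=\Delta V_1^\top\zeta=\delta^2a$.}

Rotate the columns so that $H$ corresponds to the columns $c\in[s]$. For a position $\iota=(i,j)$ in the $(1,2)$ block, put
\[
d_\iota=\pi\big((I-\xi\xi^\top)e_ie_j^\top\big),\qquad g_{c\iota}=\pi\big((I-\xi\xi^\top)e_iv_c^\top\big).
\]
For a position in the $(2,1)$ block, put
\[
d_\iota=\pi\big(e_ie_j^\top(I-\zeta\zeta^\top)\big),\qquad g_{c\iota}=\pi\big(u_ce_j^\top(I-\zeta\zeta^\top)\big).
\]
By \eqref{eq:nopair}, the image of $\{Y\mid Y^\top\xi=0,\ Y\zeta=0\}$ under $\pi$ has dimension at least $r-1$. The $(2,2)$ block contributes nothing, and the $(1,1)$ block contributes at most $(p-1)^2$. Hence the $d_\iota$ span a space of dimension at least $r-p^2\ge s$. By compactness, Lemma~\ref{lem:pivot} applies with $\gamma$ independent of $\xi$ and $\zeta$.

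For each $c$, with $\iota_c=(i,j)$, add $\beta_ce_j$ to $v_c$ if $\iota_c$ lies in the $(1,2)$ block, and add $\beta_ce_i$ to $u_c$ otherwise. This defines $\Delta U_2$ and $\Delta V_2$. The left side of \eqref{eq:move} is now a bounded linear function $T$ of $(\Delta U_1,\Delta V_1)$. Each column of the map $G$ of Lemma~\ref{lem:pivot} is the image under $T$ of a pair $(Y,Y')$ of norm at most one with $Y^\top\xi=Y'^\top\zeta=0$.

The range of $G$ has codimension $\dim\Lambda-s<s$. It therefore contains $T(\xi a^\top,\zeta a^\top)$ for some unit vector $a\in H$. Since $\sigma_s(G)\gtrsim\delta$, there is a pair $(Y,Y')$ of size $O(1/\delta)$ with $Y^\top\xi=Y'^\top\zeta=0$ and $T(\xi a^\top+Y,\zeta a^\top+Y')=0$. Take $(\Delta U_1,\Delta V_1)=\delta^2(\xi a^\top+Y,\zeta a^\top+Y')$. Finally, project the rows of $\Delta U_2,\Delta V_2$ onto the span of the rows of $\Delta U_1,\Delta V_1$. This preserves \eqref{eq:move} and gives the required move.

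\emph{Step 2. The convex hull of the gains of moves of size $O(\delta)$ supported in $H$ contains the open ball of radius $\delta^5$ about the origin of $\Re^{p\times p}$.}

It suffices to find, for each $\lambda\in\Re^{p\times p}$ of norm one, a gain whose inner product with $\lambda$ is at least $\delta^5$. Let $\lambda=\sum_i\sigma_i\xi_i\zeta_i^\top$ be a singular value decomposition, with $\sigma_2=0$ if $p=1$. If $\sigma_2\le\delta^3$, apply Step 1 to $\xi_1,\zeta_1$. The inner product is at least $p^{-1/2}\delta^4-O(\delta^5)\ge\delta^5$. If $\sigma_2>\delta^3$, take $\Delta U_2=\Delta V_2=0$ and
\[
\Delta U_1=\xi_1a_1^\top+\xi_2a_2^\top,\qquad\Delta V_1=\zeta_1a_1^\top+\zeta_2a_2^\top,\qquad a_1,a_2\in H .
\]
Since $\dim\Lambda<2s$, equation \eqref{eq:move} has a solution with $\|a_1\|^2+\|a_2\|^2=\delta^2$. The inner product is $\sigma_1\|a_1\|^2+\sigma_2\|a_2\|^2\ge\delta^5$.

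\emph{Step 3.} We now choose $H$ repeatedly, each time orthogonal to the rows of $U_1,V_1$ and to the supports of all moves selected earlier. At most $p+(p^2+1)^2$ moves are selected, so the definition of $C_p$ leaves enough room.

First apply $p$ moves from Step 1, with $\delta^3$ in place of $\delta$. After $i<p$ of them, choose $\xi$ orthogonal to the first $i$ left singular vectors of the current $U_1$, and choose $\zeta$ likewise for $V_1$. Compress the next $U_1$ to these left singular vectors and $\xi$, and to the corresponding right singular vectors and $a$. The result is triangular, with diagonal $\sigma_1(U_1),\dots,\sigma_i(U_1),\delta^6$. By induction, the product of the singular values after $p$ moves is at least $\delta^{6p}$. The same holds for $V_1$, so $\sigma_p(U_1),\sigma_p(V_1)\gtrsim\delta^{6p}$.

The total gain $\Gamma$ of these moves is $O(\delta^6)$. By Step 2 and Carath\'eodory's theorem, we can successively select $p^2+1$ families of at most $p^2+1$ moves each, such that $-\Gamma$ lies in the convex hull of the gains of every family. Moves from different families have orthogonal supports. By Lemma~\ref{lem:color}, we can take one move from each family and scale them so that their gains sum to $-\Gamma$.

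After these moves are applied, $\Phi$ has its original value, the factors have changed by $O(\delta)$, and still $\sigma_p(U_1),\sigma_p(V_1)\gtrsim\delta^{6p}$. Lemma~\ref{lem:full} now adds any $e\in\Lambda$ with $\|e\|=\delta^{12p+1}$ by a further change of size $O(\delta)$.
\end{proof}

\begin{theorem}\label{thm:const}
There are absolute constants $\tau_0,C_0>0$ such that $\tau^*(l,r)\ge\tau_0$ whenever $1\le l\le2r-C_0$.
\end{theorem}
\begin{proof}
Take $C_0=2C_{56}+1$. Then $r\ge224$, so $l\le r^2/112$, and Proposition~\ref{prop:reduce} applies with $p,k\le56$. The cross $\Lambda_0$ is $(r,673)$-regular by Proposition~\ref{prop:two}, the case $p=0$ being trivial. Lemma~\ref{lem:factor} gives the result.
\end{proof}

\section{Constructing the Examples}

In all examples below,
\[
X=\begin{pmatrix}P&B\\C&D\end{pmatrix}\text{ with }P\in\Re^{r\times r},\qquad\bar X=\begin{pmatrix}I_r&0\\0&0\end{pmatrix}.
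\]
Near $\bar X$, the condition $\rank X\le r$ means $D=CP^{-1}B$. The main construction spends about $pr$ equations to control $p$ rows of $C$. One matrix product then performs $p^2$ scalar multiplications, up to terms of higher order.

\begin{proposition}\label{prop:example}
Let $p,g\ge1$ and $M\ge2$ be integers with $s:=2p-1\le r$. If
\[
l\ge sr+gpr+sgp(M-1),
\]
then $\tau^*(l,r)\le\frac12M^{-gp^2}$.
\end{proposition}
\begin{proof}
Let $K=gp^2$. Number the triples $(\nu,\alpha,\beta)\in[g]\times[p]\times[p]$ by $i=1,\dots,K$ so that $\alpha-\beta$ is non-decreasing, and identify each triple with its number. Introduce variables $y_i^{(j)}$ for $i\in[K]$ and $j\in[M-1]$. Put $y_i^{(M)}:=y_{i+1}^{(1)}$ for $i<K$, and $y_K^{(M)}:=0$. A variable whose triple is out of range is zero.

Define a $gp\times s$ matrix $C(y)$ and an $s\times gp(M-1)$ matrix $B(y)$ by
\[
C(y)_{(\nu,\alpha),k}=y^{(1)}_{\nu,\alpha,k-\alpha},\qquad B(y)_{k,(\nu,\beta,j)}=y^{(j)}_{\nu,k-\beta,\beta},\qquad k=2,\dots,2p .
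\]
For $i=(\nu,\alpha,\beta)$, the entry of $C(y)B(y)$ in row $(\nu,\alpha)$ and column $(\nu,\beta,j)$ is
\begin{equation}\label{eq:q}
q_i^{(j)}(y)=y_i^{(1)}y_i^{(j)}+\sum_{h\ne0}y^{(1)}_{\nu,\alpha,\beta+h}\,y^{(j)}_{\nu,\alpha+h,\beta}.
\end{equation}
Each term of the sum has a factor with index greater than $i$. It is the first factor if $h<0$, and the second if $h>0$.

Let $\cL$ be the affine space of $(r+gp)\times(r+gp(M-1))$ matrices such that, for some $y$,
\begin{itemize}
\item the first $s$ rows of $P$ equal $(I_s\ \ 0)$, and those of $B$ equal $B(y)$;
\item $C=(C(y)\ \ 0)$;
\item $D_{(\nu,\alpha),(\nu,\beta,j)}=y^{(j+1)}_{\nu,\alpha,\beta}$ for all $\nu,\alpha,\beta,j$.
\end{itemize}
All other entries are free. Every variable is an entry of $B(y)$, and the number of variables equals the number of prescribed entries of $D$. Hence $\cL$ has codimension $sr+gpr+sgp(M-1)\le l$. Choose $\cA,b$ with $\cL=\{X\mid\cA(X)=b\}$. Then $\bar X\in\cS$.

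For $X\in\cL$ near $\bar X$, the first $s$ rows of $P^{-1}$ equal $(I_s\ \ 0)$, so $CP^{-1}B=C(y)B(y)$. Points of $\cS$ near $\bar X$ therefore satisfy
\begin{equation}\label{eq:chain}
y_i^{(j+1)}=q_i^{(j)}(y),\qquad i\in[K],\ j\in[M-1].
\end{equation}
Omit the equation with $(i,j)=(K,M-1)$. Every variable except $t:=y_1^{(1)}$ then occurs exactly once on the left, and the right sides are quadratic forms. By the implicit function theorem, the solutions near zero form an analytic curve $y(t)$. We claim that
\begin{equation}\label{eq:orders}
y_i^{(j)}(t)=t^{jM^{i-1}}(1+O(t)),\qquad i\in[K],\ j\in[M-1].
\end{equation}

Substitute into \eqref{eq:q} any power series of the form \eqref{eq:orders}. The first term is $t^{(j+1)M^{i-1}}(1+O(t))$, and all other terms have order at least $M^i+1>(j+1)M^{i-1}$. So the fixed-point iteration for the retained equations, with $y_1^{(1)}=t$, preserves the form \eqref{eq:orders}. This iteration is a $t$-adic contraction on power series without constant term. Its unique fixed point is the Taylor series of $y(t)$, which proves the claim.

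The same computation turns the omitted equation into $0=t^{M^K}(1+O(t))$. Thus every point of $\cS$ near $\bar X$ has $y=0$. Let $X(t)$ have $P=I_r$, let its blocks $B$ and $C$ be $B(y(t))$ and $C(y(t))$ padded with zeros, and let $D=CB$. This matrix has rank $r$, and changing one entry by $O(t^{M^K})$ puts it in $\cL$. Hence $f(X(t))\lesssim t^{2M^K}$, while $\dist(X(t),\cS)\ge t$ for small $t>0$. Inequality \eqref{eq:EB} forces $2M^K\tau\le1$.
\end{proof}

Combining the examples with the error bounds gives the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $\tau_0,C_0,c_1,c_2>0$ such that the following statements hold for all integers $l,r\ge1$.
\begin{itemize}
\item[\rm(i)] If $l\le r$, then $\tau^*(l,r)=1/4$.
\item[\rm(ii)] If $l\le2r-C_0$, then $\tau^*(l,r)\ge\tau_0$. If $l>2r$, then $\tau^*(l,r)\le1/(2(l-2r+1))$.
\item[\rm(iii)] If $l\ge3r$, then
\[
c_1\frac{l^2}{r^2}\log\Big(1+\frac{r^2}l\Big)\le\log\frac1{\tau^*(l,r)}\le c_2\frac{l^2}{r^2}\log\Big(1+\frac{r^2}l\Big).
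\]
\end{itemize}
\end{theorem}
\begin{proof}
Appending zero equations shows that $\tau^*$ is non-increasing in $l$.

(i) Proposition~\ref{prop:few} and Lemma~\ref{lem:factor} give $\tau^*\ge1/4$. Conversely, take $m=n=r+1$ and the single equation $D=0$. The matrix with $P=I_r$, $B=C^\top=te_1$ and $D=t^2$ has $f=t^4/2$. Every matrix within distance $t/4$ of it satisfies $CP^{-1}B\ge\frac7{16}t^2-O(t^3)>0$, and so lies outside $\cS$. Hence $\tau^*\le1/4$.

(ii) The first assertion is Theorem~\ref{thm:const}. The second is Proposition~\ref{prop:example} with $p=g=1$ and $M=l-2r+1$.

(iii) The right inequality is Theorem~\ref{thm:upper}. For the left one, put $\kappa=l/r$, so that $\Psi=\kappa^2\log(1+r/\kappa)\le l$. If $3\le\kappa<6$, then (ii) gives $\log(1/\tau^*)\ge\log(1+r)\ge\Psi/36$.

If $6\le\kappa\le3r$, apply Proposition~\ref{prop:example} with $g=1$, $p=\lfloor\kappa/6\rfloor$ and $M=1+\lfloor r/p\rfloor$. It needs at most $5pr\le l$ equations. Since $p\ge\kappa/12$ and $M\ge1+r/\kappa$, we obtain $\log(1/\tau^*)\ge\Psi/144$.

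If $\kappa>3r$, apply it with $M=2$, $p=\lceil r/2\rceil$ and $g=\lfloor l/(3r^2)\rfloor$. It needs at most $3gr^2\le l$ equations. Since $gp^2\ge l/24$, we obtain $\log(1/\tau^*)\ge\Psi\log(2)/24$.
\end{proof}

The error bound of \cite{CSZ} is deduced from a gradient inequality with the same $\tau$ \cite[Theorem 3.5]{CSZ}. The last example shows that no sharpening of that inequality can give Theorem~\ref{thm:main}. For $r\ge2$, it satisfies \eqref{eq:EB} with $\tau=1/4$ by Proposition~\ref{prop:few}.

\begin{proposition}\label{prop:KL}
For all $r\ge1$ and $q\ge2$, there is an instance with $l=2$, $m=n=r+2q+1$ and $\bar X\in\cS$ in which $f$ is smooth near $\bar X$, and an inequality $\|\nabla f\|\ge c\,f^{1-\tau}$ with $c>0$ and $\tau\in(0,1)$ can hold near $\bar X$ only if $\tau\le1/(q+3)$.
\end{proposition}
\begin{proof}
Let $J_k$ be the upper triangular nilpotent Jordan block of size $k$, and let $J=\diag(J_q,J_{q+1})$. Take $\cA(X)=(\langle J,D\rangle,\langle I,D\rangle)$ and $b=0$. Then $\cA\cA^*=\diag(2q-1,2q+1)$. Near $\bar X$, the nearest-point projection $\Pi$ onto the rank-$r$ matrices is smooth, and $\nabla f(X)=2(X-\Pi(X))+\cA^*\cA(X)$.

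The vectors $a_k=(t^{k-1},\dots,t,1)^\top$ and $w_k=(1,t,\dots,t^{k-1})^\top$ satisfy
\[
\begin{gathered}
a_k^\top w_k=kt^{k-1},\qquad a_k^\top J_kw_k=(k-1)t^k,\\
\|(J_k-tI)w_k\|=\|(J_k-tI)^\top a_k\|=t^k .
\end{gathered}
\]
Put $u=t(\beta ta_q,a_{q+1})$ and $v=t(w_q,w_{q+1})$. Let $Y$ be the rank-$r$ matrix with $P=I_r$, $B=e_1v^\top$, $C=ue_1^\top$ and $D=uv^\top$. For $\eta=\alpha t^{q+3}(1,-t)$, the equation $\cA(Y)=\eta+\frac12\cA\cA^*\eta$ reads
\[
(q-1)\beta+q=(q+\tfrac12)\alpha,\qquad q\beta+q+1=-(q+\tfrac32)t^2\alpha .
\]
For small $t$, this linear system has a bounded solution $(\alpha,\beta)$, and $\alpha\to2/(q(2q+1))\neq0$.

Let $X=Y-\frac12\cA^*\eta$. Then $X\to\bar X$ and $\cA(X)=\eta$. Consequently $f(X)\gtrsim t^{2q+6}$ and $\nabla f(X)=2(Y-\Pi(X))$. We have $\cA^*\eta=\alpha t^{q+3}\diag(0,J-tI)$, and both $(J-tI)v$ and $(J-tI)^\top u$ are $O(t^{q+1})$. So the component of $\cA^*\eta$ tangent to the rank-$r$ manifold at $Y$ is $O(t^{2q+4})$. The map $\Pi$ is Lipschitz and sends small normal displacements of $Y$ to $Y$. Hence $\|\nabla f(X)\|\lesssim t^{2q+4}$. The gradient inequality forces $(2q+6)(1-\tau)\ge2q+4$, which is the stated bound.
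\end{proof}

\section{Conclusion}

For $l\ge3r$, we determined the logarithm of the best size-independent error bound exponent up to absolute constant factors. We also showed that an absolute exponent is available for $l\le2r-C_0$ and is lost as $l-2r\to\infty$. No attempt was made to optimize the absolute constants.

The range $2r-C_0<l<3r$ is only partly settled. There, monotonicity in $l$ gives $\tau^*\ge(r+1)^{-C}$ with $C$ absolute. By Theorem~\ref{thm:main}(ii), this has the right logarithmic order when $l-2r\ge r^\varepsilon$ for a fixed $\varepsilon>0$. Closer to the threshold the order remains open. In particular, we do not know whether $\tau^*(2r,r)$ stays bounded away from zero.

\end{document}
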